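\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\xb}{\mathbf x}
\newcommand{\gb}{\mathbf g}
\newcommand{\hb}{\mathbf h}
\newcommand{\rb}{\mathbf r}
\newcommand{\wb}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\eb}{\mathbf e}
\newcommand{\cb}{\mathbf c}
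\newcommand{\zb}{\mathbf z}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ib}{\mathbf I}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\balpha}{\boldsymbol\alpha}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Minimax-Optimal Neural Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Thompson Sampling has regret $\tO(\tilde d\sqrt T)$ in $K$-armed contextual bandits, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). We give a layered variant with a heavy-tailed random floor on the sampling variance, which takes one preconditioned gradient step per round. For any fixed context sequence, regularization $\lambda\ge1$ and norm bound $B\ge1$ on the reward function, its regret is
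\[
\tO\Big(\sqrt{\tilde dT}+B\sqrt{\lambda T\min\{K,\tilde d\}}\Big).
\]
After tuning $\lambda$, this improves polynomially on the better of the two best known guarantees, those of SupNN-UCB and SquareCB. Lower bounds show that the resulting rate on the NTK unit ball is optimal in both $K$ and $T$, up to logarithmic factors. When the input dimension is unrestricted, the rate is $K^{1/4}T^{3/4}$. The same proof applies to linear rewards, where it closes, for oblivious contexts, the gap between $K^{1/4}T^{3/4}$ and $K^{1/2}T^{3/4}$ left by Abe and Long (1999).
\end{abstract}

\section{Introduction}

A contextual bandit presents the learner with $K$ feature vectors in each of $T$ rounds and reveals a noisy reward only for the one selected. Thompson Sampling \citep{thompson} explores by acting greedily on randomly drawn reward estimates. \citet{neuralts} combined it with deep networks. Their algorithm, NeuralTS, draws each arm's reward from a Gaussian whose mean is the network output and whose variance comes from the network gradient. They proved regret $\tO(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). They also asked whether the method can be adapted to reach $\tO(\sqrt{\tilde dT})$, and whether one gradient step per round can suffice.

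Two other approaches give the best known bounds for this problem. Both have a term caused by the reward noise and a term caused by the bias of regularizing with parameter $\lambda$. Layered UCB algorithms \citep{auer,valko,kassraie} pay $\sqrt{\tilde dT}$ for the noise and $B\sqrt{\lambda\tilde dT}$ for the bias, where $B$ bounds the norm of the reward function. SquareCB \citep{foster} with an online kernel ridge oracle pays only $B\sqrt{\lambda KT}$ for the bias, but $\sqrt{K\tilde dT}$ for the noise. For the NTK, $\tilde d$ can be a large power of $T$, so both losses are polynomial.

This paper obtains the smaller noise term and the smaller bias term together. First, we propose \emph{Layered NeuralTS}. It keeps a logarithmic number of networks, updates one of them by a single step in each round, and never lets the sampling standard deviation fall below a Pareto random variable.

Second, we prove regret $\tO(\sqrt{\tilde dT}+B\sqrt{\lambda T\min\{K,\tilde d\}})$ (Theorem~\ref{thm:main}). The NTK matrix may be singular, and the required width is polylogarithmic in $K$.

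Third, we determine the minimax regret on the NTK unit ball up to logarithmic factors (Theorem~\ref{thm:rates}). Table~\ref{tab} compares the bounds. For example, when $K=\sqrt T$ and the dimension is unrestricted, all earlier entries are vacuous and the true rate is $T^{7/8}$.

\begin{table}[h]
\centering\small
\caption{Regret up to logarithmic factors. The last two columns give the worst case over contexts on the unit sphere of $\RR^d$, with $B=1$ and the best $\lambda$. Here $K_*=\min\{K,T^{(d-1)/d}\}$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
& General bound & Fixed $d$ & Unrestricted $d$\\
\midrule
NeuralTS ($\lambda\approx1$) & $\tilde d\sqrt T+B\sqrt{\tilde dT}$ & vacuous & vacuous\\
SupKernelUCB, SupNN-UCB & $\sqrt{\tilde dT}+B\sqrt{\lambda\tilde dT}$ & $T^{\frac{2d-1}{2d}}$ & vacuous\\
SquareCB & $\sqrt{K\tilde dT}+B\sqrt{\lambda KT}$ & $K^{\frac12}T^{\frac{3d-2}{4d-2}}$ & $K^{\frac12}T^{\frac34}$\\
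\midrule
This paper & $\sqrt{\tilde dT}+B\sqrt{\lambda T\min\{K,\tilde d\}}$ & $K_*^{\frac{d-1}{4d-2}}T^{\frac{3d-2}{4d-2}}$ & $K^{\frac14}T^{\frac34}$\\
Lower bound & & $K_*^{\frac{d-1}{4d-2}}T^{\frac{3d-2}{4d-2}}$ & $K^{\frac14}T^{\frac34}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The letters $C,c$ stand for positive constants that may change between lines. They are absolute unless stated otherwise. The symbol $\tO$ suppresses factors polylogarithmic in $T$, $K$ and $1/\delta$.

\section{Problem Setting and Proposed Algorithm}

Let $T,K,d\ge2$. In round $t$ the learner sees $\xb_{t,1},\dots,\xb_{t,K}\in\RR^d$, chooses $a_t\in[K]$, and observes $r_{t,a_t}=h(\xb_{t,a_t})+\xi_{t,a_t}$, where $h$ is unknown. The regret is
\[
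R_T=\sum_{t=1}^T\Big(\max_{k\in[K]}h(\xb_{t,k})-h(\xb_{t,a_t})\Big).
\]
The architecture is that of \citet{neuralts}, with depth $L\ge2$ and width $m\ge3$:
\[
f(\xb;\btheta)=\sqrt m\,\Wb_L\mathrm{ReLU}\big(\Wb_{L-1}\cdots\mathrm{ReLU}(\Wb_1\xb)\big).
\]
Here $\Wb_1\in\RR^{m\times d}$, $\Wb_L\in\RR^{1\times m}$, the other matrices are $m\times m$, and $\btheta$ collects all entries. The initial point $\btheta_0$ has independent entries, distributed as $N(0,2/m)$ in $\Wb_1,\dots,\Wb_{L-1}$ and as $N(0,1/m)$ in $\Wb_L$. In place of the symmetric initialization of NeuralTS, we subtract the initial output. Define
\[
\bar f(\xb;\btheta)=f(\xb;\btheta)-f(\xb;\btheta_0),\qquad
\gb(\xb;\btheta)=\nabla_{\btheta}f(\xb;\btheta),\qquad
\bphi_{t,k}=\gb(\xb_{t,k};\btheta_0)/\sqrt m .
\]

Algorithm~\ref{alg} keeps one copy of the network for each accuracy $2^{-s}$, and we call $s$ the \emph{level}. It passes through the levels, discarding arms that look bad, until some remaining arm has standard deviation above $2^{-s}$. It then runs Thompson Sampling among the arms with this property and gives the observation to level $s$ alone.

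\begin{algorithm}[h]
\caption{Layered NeuralTS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, width $m$, regularization $\lambda\ge1$, exploration scale $\nu\ge1$, floor scale $\rho\in(0,1]$.
\STATE Let $S=\min\{s\ge1:2^{-s}<\rho\}$ and $c_K=8\sqrt{2\log K}$. Set $\btheta^s_0=\btheta_0$ and $\Ub^s_0=\lambda\Ib$ for $s\in[S]$.
\FOR{$t=1,\dots,T$}
\STATE Draw $u_t$ uniformly from $(0,1)$. Set $\tau_t=\rho/u_t$, $A^1_t=[K]$, and $\mu^0_{t,k}=0$ for all $k$.
\FOR{$s=1,\dots,S$}
\STATE $\sigma^s_{t,k}=\big(\bphi_{t,k}^\top(\Ub^s_{t-1})^{-1}\bphi_{t,k}\big)^{1/2}$ and $v^s_{t,k}=\max\{\nu\sigma^s_{t,k},\tau_t\}$
\STATE $D^s_t=\{k\in A^s_t:v^s_{t,k}>2^{-s}\}$. If $D^s_t\ne\emptyset$, set $s_t=s$ and leave the inner loop.
\STATE $\mu^s_{t,k}=\bar f(\xb_{t,k};\btheta^s_{t-1})$ and $A^{s+1}_t=\{k\in A^s_t:\mu^s_{t,k}\ge\max_{j\in A^s_t}\mu^s_{t,j}-4\cdot2^{-s}\}$
\ENDFOR
\STATE With $s=s_t$, draw $\tilde r_{t,k}\sim N\big(\mu^{s-1}_{t,k},(c_Kv^s_{t,k})^2\big)$ independently for $k\in D^s_t$.
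\STATE Play $a_t=\argmax_{k\in D^s_t}\tilde r_{t,k}$ and observe $r_{t,a_t}$.
\STATE $\Ub^s_t=\Ub^s_{t-1}+\bphi_{t,a_t}\bphi_{t,a_t}^\top$
\STATE $\btheta^s_t=\btheta^s_{t-1}-m^{-1}(\Ub^s_t)^{-1}\gb(\xb_{t,a_t};\btheta^s_{t-1})\big(\bar f(\xb_{t,a_t};\btheta^s_{t-1})-r_{t,a_t}\big)$
\STATE Leave all other levels unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inner loop always sets $s_t$, because $\tau_t\ge\rho>2^{-S}$. The algorithm departs from NeuralTS in three main ways.

First, the samples drawn at level $s$ are centered at the predictions of level $s-1$. The contexts assigned to a level therefore do not depend on the noise observed by that level. This is the layering device of \citet{auer}.

Second, the floor $\tau_t$ stops the loop at level $s$ with probability of order $\rho2^s$, even when all remaining arms have small variance. Such a stop costs about $2^{-s}$, so the expected cost per level is about $\rho$. These stops give each level a random sample of the arms that it judges, which controls its bias on average. As a result, $\nu$ needs to cover only the noise. The best arm may then be discarded, and the analysis bounds the total cost of such mistakes. This is the main new idea.

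Third, training consists of one preconditioned gradient step on the squared loss of the newest observation. Past rewards are not stored.

\section{Regret Analysis}

We begin with the assumptions and the two complexity measures that enter the bound.

\begin{assumption}\label{ass}
The function $h$ and all contexts are fixed before the interaction, with $\|\xb_{t,k}\|_2=1$ and $|h(\xb_{t,k})|\le1$. For some $R\ge1$, conditionally on everything that precedes the reward of round $t$, we have $\EE\exp(y\xi_{t,k})\le\exp(y^2R^2)$ for all $y\in\RR$ and $k\in[K]$.
\end{assumption}

We say that the noise is \emph{independent} if the vectors $(\xi_{t,k})_{k\in[K]}$, $t\in[T]$, are independent of each other and of the learner's randomness.

\begin{definition}[\citealp{jacot}]\label{def:ntk}
Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. For unit vectors $\xb,\xb'$, put $\Sigma^{(1)}=\tilde H^{(1)}=\la\xb,\xb'\ra$ and
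\[
\Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad
\tilde H^{(l+1)}=\tilde H^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)} .
\]
The NTK is $H(\xb,\xb')=(\tilde H^{(L)}+\Sigma^{(L)})/2$, and $\cH$ is its reproducing kernel Hilbert space.
\end{definition}

This is the kernel used by \citet{neuralts}, with the Gaussian integrals evaluated. It satisfies $H(\xb,\xb)=(L+1)/2$. Let $\Hb$ and $\hb$ be the kernel matrix and the vector of values of $h$ on all $TK$ contexts. A \emph{path} is a set $P\subseteq[T]\times[K]$ with at most one element in each round. We write $\Hb_P$ and $\hb_P$ for the restrictions to $P$.

\begin{definition}\label{def:complexity}
The \emph{information gain} is $\gamma_\lambda=\max_P\log\det(\Ib+\Hb_P/\lambda)$, where the maximum is over paths. For $\lambda\ge0$, the \emph{regularized norm} $B_\lambda\in[0,\infty]$ is the least number such that
\[
|\cb^\top\hb_P|\le B_\lambda\sqrt{\cb^\top(\Hb_P+\lambda\Ib)\cb}\quad\text{for all paths $P$ and all vectors $\cb$.}
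\]
For $\lambda>0$ this means $B_\lambda^2=\max_P\hb_P^\top(\Hb_P+\lambda\Ib)^{-1}\hb_P$.
\end{definition}

\begin{remark}\label{rem:compare}
\citet{neuralts} use $\tilde d=\log\det(\Ib+\Hb/\lambda)/\log(1+TK/\lambda)\ge1$ and $\sqrt{\hb^\top\Hb^{-1}\hb}$. Eigenvalue interlacing gives $\gamma_\lambda\le\tilde d\log(1+TK/\lambda)$. The Cauchy--Schwarz inequality gives $B_\lambda\le B_0\le\sqrt{\hb^\top\Hb^{-1}\hb}$ if $\Hb$ is invertible, and $B_0\le\|h\|_{\cH}$ if $h\in\cH$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with independent noise. Fix $\delta\in(0,1)$ and $\lambda\ge1$, and put $\iota=\log(16T^2K/\delta)$ and $M=1+2R\sqrt\iota$. Suppose $m\ge\mathrm{poly}(T,L,R,\log(K/\delta))$, as specified in Condition~\ref{cond}. Then Algorithm~\ref{alg} has the following guarantees, each with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $B\ge B_\lambda$, $\nu=2M$ and $\rho=\min\{1,\sqrt{K(\lambda B^2+\iota)/T}\}$, then
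\[
R_T\le CR\sqrt{\iota(\gamma_\lambda+1)T}+C\sqrt{K(\lambda B^2+\iota)T}\,\log T .
\]
\item[(ii)] If $B\ge\max\{B_0,1\}$, $\nu=2M+2B\sqrt\lambda$ and $\rho=\min\{1,2BT^{-3/4}\}$, then
\[
R_T\le C\big(R\sqrt\iota+B\sqrt\lambda\big)\sqrt{(\gamma_\lambda+1)T}.
\]
\end{enumerate}
If the noise is not independent, round each reward randomly to $\pm M$ as in Appendix~\ref{app:round}. Both statements then hold with $R$ replaced by $1+2R\sqrt\iota$ in the parameters, the width and the bounds.
\end{theorem}

\begin{remark}
Take $R$ constant and $B\ge\max\{B_0,1\}$. Using (i) when $K\le\tilde d$ and (ii) otherwise gives
\[
R_T=\tO\Big(\sqrt{\tilde dT}+B\sqrt{\lambda T\min\{K,\tilde d\}}\Big).
\]
Theorem~3.5 of \citet{neuralts} gives $\tO(\tilde d\sqrt T+B\sqrt{\tilde dT})$ at $\lambda=1+1/T$. The rate in (ii) was already known for layered UCB algorithms \citep{valko,kassraie}, and we include it to cover large $K$. The new rate is (i). It improves on both layered UCB and SquareCB when $1\ll K\ll\tilde d$ and $1\ll\lambda B^2\ll\tilde d$. Section~\ref{sec:rates} shows that the optimal $\lambda$ for the NTK lies in this range.
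\end{remark}

\begin{remark}\label{rem:linear}
The network enters the proof only through Lemmas~\ref{lem:init} and~\ref{lem:step}. If $\bar f$ is replaced by a linear model in the features of any kernel, the update is exact recursive least squares and there is no approximation error. Theorem~\ref{thm:main} therefore holds for every kernel, including the linear one.
\end{remark}

\begin{remark}
Part (i) does not require $h\in\cH$. If $|h-h_0|\le\zeta$ on the contexts, then $B_\lambda\le\|h_0\|_{\cH}+\zeta\sqrt{T/\lambda}$, so a known misspecification $\zeta$ costs $\tO(\zeta\sqrt KT)$. For unit-norm linear models with $K\le d$, the bound is $\tO(\sqrt{dT}+\zeta\sqrt KT)$. Earlier bounds are $\tO(\sqrt{KdT}+\zeta\sqrt KT)$ \citep{foster} and, without knowledge of $\zeta$, $\tO(\sqrt{dT}+\zeta\sqrt dT)$ \citep{takemura}.
\end{remark}

\begin{remark}
Fixed contexts are implicit in the analysis of NeuralTS, which sets $\nu$ from $\Hb$ before the first round and takes a union bound over the contexts at initialization. For Theorem~\ref{thm:main} some such restriction is needed, at least with the linear kernel: \citet{jin} proves an $\Omega(K^{1/4}\sqrt{dT})$ lower bound for adaptively chosen contexts when $K\le d$ and $T\ge d^2$.
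\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

We derive Theorem~\ref{thm:main} from six lemmas, which are proved in Appendix~\ref{app:lemmas}. Throughout, the noise is independent, $\nu\ge2M$ and $1/T\le\rho\le1$. Both parameter choices of the theorem satisfy these inequalities, and they imply $S\le1+\log_2T\le T$.

\begin{condition}\label{cond}
For a sufficiently large absolute constant $C_0$, we have $m(\log m)^{-3}\ge C_0L^{C_0}M^8T^{10}$.
\end{condition}

For comparison, NeuralTS requires $m\gtrsim T^{13}$ and $m\gtrsim T^6K^6\lambda_{\min}(\Hb)^{-4}$.

Put $Q=M\sqrt T$ and $\varepsilon=1/(7\sqrt LT)$. Let $\cE^0$ be the event that
\begin{align}
|\la\bphi_{t,k},\bphi_{t',k'}\ra-H(\xb_{t,k},\xb_{t',k'})|&\le T^{-5/2},\label{eq:kernel}\\
|f(\xb_{t,k};\btheta')-f(\xb_{t,k};\btheta)-\la\gb(\xb_{t,k};\btheta),\btheta'-\btheta\ra|&\le\varepsilon\label{eq:linear}
\end{align}
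for all $t,t',k,k'$ and all $\btheta,\btheta'$ within distance $2Q/\sqrt m$ of $\btheta_0$.

\begin{lemma}\label{lem:init}
Under Condition~\ref{cond}, $\Pr(\cE^0)\ge1-\delta/4$.
\end{lemma}

From now on we fix a $\btheta_0$ in $\cE^0$, and all probabilities are conditional on it. We define $\sigma^s_{t,k}$, $\mu^s_{t,k}$ and $A^s_t$ for all $s\in[S]$ and $k\in[K]$ by the formulas in Algorithm~\ref{alg}, whether or not the loop reaches level $s$. Let $\Psi^s_t=\{i\le t:s_i=s\}$. The \emph{bias} of level $s$ is the error that ridge regression would make with noiseless rewards:
\[
b^s_{t,k}=h(\xb_{t,k})-\bphi_{t,k}^\top(\Ub^s_{t-1})^{-1}\sum_{i\in\Psi^s_{t-1}}\bphi_{i,a_i}h(\xb_{i,a_i}).
\]
Apart from the bias, the prediction error has no factor of $\tilde d$ or $B$.

\begin{lemma}\label{lem:conf}
Let $\cE^\mu$ be the event that $|\mu^s_{t,k}-h(\xb_{t,k})|\le|b^s_{t,k}|+M\sigma^s_{t,k}+1/(2T)$ for all $t,k,s$. Then $\Pr(\cE^\mu)\ge1-\delta/4$.
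\end{lemma}

The next lemma is deterministic. Its second inequality says that the total squared bias on the \emph{played} arms does not grow with the dimension.

\begin{lemma}\label{lem:ridge}
For every $s\in[S]$,
\[
\sum_{t\in\Psi^s_T}\log\big(1+(\sigma^s_{t,a_t})^2\big)\le\gamma_\lambda+1,
\qquad
\sum_{t\in\Psi^s_T}\frac{(b^s_{t,a_t})^2}{1+(\sigma^s_{t,a_t})^2}\le2\lambda B_\lambda^2 .
\]
Moreover, $|b^s_{t,k}|\le B_0(\sqrt\lambda\,\sigma^s_{t,k}+T^{-3/4})$ for all $t,k,s$.
\end{lemma}

Let $\bar s_t$ be the first $s\in[S]$ with $\max_{k\in A^s_t}\nu\sigma^s_{t,k}>2^{-s}$, and let $\bar s_t=S$ if there is none. Then $s_t\le\bar s_t$. Define
\[
\beta^s_t=\max_{k\in A^s_t}|b^s_{t,k}|,\qquad
z^s_t=\min\{\beta^s_t,1\}\,\ind\{s<\bar s_t,\ \beta^s_t>2^{-s}\}.
\]
Thus $z^s_t$ is nonzero when level $s$ has small variance on its arms but a large bias on one of them. The quantities $A_t^s$, $\bar s_t$, $\beta^s_t$ and $z^s_t$ are determined by the history $\cF_{t-1}$ of the first $t-1$ rounds. In particular, they do not depend on $\tau_t$.

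\begin{lemma}\label{lem:round}
On $\cE^\mu$, the regret in round $t$ is at most $16\cdot2^{-s_t}+4\sum_{s=1}^Sz^s_t$.
\end{lemma}

\begin{lemma}\label{lem:levels}
With probability at least $1-e^{-\iota}$, $\ \sum_{t=1}^T2^{-s_t}\le4\nu\sqrt{(\gamma_\lambda+1)T}+4S\rho T+\iota$.
\end{lemma}

The last lemma is the central step. It uses the random floor to pass from the bias on played arms to the bias on all remaining arms.

\begin{lemma}\label{lem:bias}
With probability at least $1-Se^{-\iota}$, every $s\in[S]$ satisfies $\sum_{t=1}^Tz^s_t\le64K(\lambda B_\lambda^2+\iota)/\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R_T\le2T$, both claims are trivial if $\rho=1$ or $\iota>T$. Assume otherwise. The events of Lemmas~\ref{lem:init}, \ref{lem:conf}, \ref{lem:levels} and~\ref{lem:bias} hold together except with probability $\delta/2+(S+1)e^{-\iota}\le3\delta/4$. On their intersection, Lemmas~\ref{lem:round} and~\ref{lem:levels} give
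\begin{equation}\label{eq:master}
R_T\le64\nu\sqrt{(\gamma_\lambda+1)T}+64S\rho T+16\iota+4\sum_{s=1}^S\sum_{t=1}^Tz^s_t .
\end{equation}
Note that $\iota\le\sqrt{\iota T}$, $M\le3R\sqrt\iota$ and $S\le C\log T$.

In case (i), $K(\lambda B^2+\iota)/\rho=\rho T$. By Lemma~\ref{lem:bias}, the last term of \eqref{eq:master} is at most $256S\rho T$. Substituting $\rho T=\sqrt{K(\lambda B^2+\iota)T}$ proves (i).

In case (ii), let $s<\bar s_t$ and $k\in A^s_t$. Then $\nu\sigma^s_{t,k}\le2^{-s}$, and $\rho\le2^{-s}$ because $s<S$. The last part of Lemma~\ref{lem:ridge} gives $|b^s_{t,k}|\le\nu\sigma^s_{t,k}/2+\rho/2\le2^{-s}$. Hence every $z^s_t$ is zero. Since $S\rho T=2SBT^{1/4}\le CB\sqrt T$, inequality \eqref{eq:master} proves (ii).

For dependent noise, Appendix~\ref{app:round} reduces the problem to the independent case, at the cost of an additional failure probability $Te^{-\iota}\le\delta/4$.
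\end{proof}

\section{Minimax Rates}\label{sec:rates}

Let $\mathfrak R(T,K,d)$ be the infimum over all algorithms of the worst-case value of $\EE R_T$. The worst case is over instances in $\RR^d$ that satisfy Assumption~\ref{ass}, have $\|h\|_{\cH}\le1$, and have independent $N(0,1)$ noise.

\begin{theorem}\label{thm:rates}
\begin{enumerate}
\item[(a)] Let $K_*=\min\{K,T^{(d-1)/d}\}$. With constants depending only on $d$ and $L$,
\[
c\,K_*^{\frac{d-1}{4d-2}}T^{\frac{3d-2}{4d-2}}\le\mathfrak R(T,K,d)\le C\,K_*^{\frac{d-1}{4d-2}}T^{\frac{3d-2}{4d-2}}\log^{3/2}(KT).
\]
\item[(b)] Let $K\le T$. With constants depending only on $L$,
\[
c\,K^{1/4}T^{3/4}\le\sup_d\mathfrak R(T,K,d)\le C\,K^{1/4}T^{3/4}\log^{3/2}(KT).
\]
\end{enumerate}
Algorithm~\ref{alg} attains both upper bounds. Part (b) also holds for the linear kernel, with absolute constants.
\end{theorem}

So the minimax regret grows polynomially in $K$ until $K=T^{(d-1)/d}$, and from there on it equals the rate $T^{(2d-1)/(2d)}$ of \citet{kassraie}. For $K=T^a$ with $0<a<(d-1)/d$, it is polynomially smaller than every earlier entry of Table~\ref{tab}. The proof uses two lemmas from Appendix~\ref{app:rates}.

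\begin{lemma}\label{lem:geometry}
The following hold with constants depending only on $d$ and $L$.
\begin{enumerate}
\item[(a)] For all contexts and all $1\le\lambda\le T$, $\ \gamma_\lambda\le C(T/\lambda)^{(d-1)/d}\log T$.
\item[(b)] For every $N\ge2$, there are $N$ unit vectors in $\RR^d$ whose NTK matrix is $\succeq cN^{-1/(d-1)}\Ib$.
\item[(c)] The NTK matrix of any orthonormal family is $\succeq2^{1-L}\Ib$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lower}
For any kernel, suppose that $2\le N\le T$ and that some $N$ unit vectors in $\RR^d$ have kernel matrix $\succeq\ell\Ib$ with $\ell>0$. Then
\[
\mathfrak R(T,K,d)\ge\tfrac1{24}\min\Big\{\sqrt{NT},\ T\sqrt{\ell\min\{K,N\}/N}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We apply Theorem~\ref{thm:main} with $B=R=1$ and $\delta=1/T$. The failure event adds at most $2$ to $\EE R_T$.

(a) Put $N_*=(K_*T)^{(d-1)/(2d-1)}$. The claimed rate is $\sqrt{N_*T}$, and
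\[
1<K_*\le N_*\le T,\qquad K_*T=N_*\cdot N_*^{d/(d-1)} .
\]
If $K=K_*$, take $\lambda=N_*/K\in[1,T]$. Then $K\lambda=N_*$, and $\gamma_\lambda\le CN_*\log T$ by Lemma~\ref{lem:geometry}(a). Theorem~\ref{thm:main}(i) gives the upper bound. If $K>K_*$, then $N_*=T^{(d-1)/d}$, and we use Theorem~\ref{thm:main}(ii) with $\lambda=1$.

For the lower bound, apply Lemmas~\ref{lem:geometry}(b) and~\ref{lem:lower} with $N=\lceil N_*\rceil\le2N_*$. The square of the second term in the minimum is at least $cT^2K_*N_*^{-d/(d-1)}=cN_*T$.

(b) Put $N_*=\sqrt{KT}\in[K,T]$ and $\lambda=N_*/K$. Then $\gamma_\lambda\le\max_P\tr(\Hb_P)/\lambda\le LN_*$, and Theorem~\ref{thm:main}(i) gives the upper bound. For the lower bound, apply Lemmas~\ref{lem:geometry}(c) and~\ref{lem:lower} with $d=N=\lceil N_*\rceil$, and note that $T^2K/N_*=N_*T$. For the linear kernel, use Remark~\ref{rem:linear}, $\gamma_\lambda\le T/\lambda$ and $\ell=1$.
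\end{proof}

\section{Related Work}

Frequentist bounds for linear and kernel Thompson Sampling \citep{ag13,chowdhury} inflate the posterior by a self-normalized confidence radius. NeuralTS and NeuralUCB \citep{zhou} use the same radius, which accounts for their extra factor $\sqrt{\tilde d}$. Feel-Good Thompson Sampling \citep{feelgood} modifies the posterior and obtains $\tO(\min\{\sqrt{KdT},d\sqrt T\})$ for linear rewards.

Layering was introduced by \citet{auer} and developed for linear, kernel and neural models by \citet{chu}, \citet{valko}, \citet{kassraie} and \citet{salgia}. Like \citet{kassraie}, we compute variances from gradients at initialization. The confidence intervals in these works cover the bias as well as the noise, which Theorem~\ref{thm:main}(i) avoids. \citet{whitehouse} showed the benefit of letting $\lambda$ grow with $T$ for GP-UCB.

Exploring with probability inversely proportional to a gap is due to \citet{abelong}, and it underlies the regression reductions of \citet{foster} and \citet{falcon}. Our Pareto floor applies that principle to levels. The reductions charge the entire estimation error to random exploration, whereas we charge only the bias. For linear rewards in unrestricted dimension, \citet{abelong} proved an $\mathcal O(K^{1/2}T^{3/4})$ upper bound and an $\Omega(K^{1/4}T^{3/4})$ lower bound. We know of no earlier upper bound matching the latter. The factor $K^{1/4}$ in the finite-dimensional bounds of \citet{jin} has a different cause, namely adaptive contexts. When the number of arms is unrestricted, \citet{ma} prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound in terms of the maximum information gain $\gamma_T$, which corresponds to the large-$K$ end of Theorem~\ref{thm:rates}(a).

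\citet{deb} state an $\tO(\sqrt{KT})$ bound for smooth networks, assuming bounded rewards and a positive definite NTK matrix. The constants in such a bound must depend on the instance. Indeed, with $TK$ orthonormal contexts and one uniformly random arm of reward $1$ in each round, every algorithm has expected regret at least $T/2$. We therefore leave that bound out of Table~\ref{tab}.

\section{Conclusions}

Layering and a heavy-tailed variance floor turn NeuralTS into an algorithm that is minimax optimal on the NTK unit ball in both $K$ and $T$, up to logarithmic factors. This answers the question of \citet{neuralts} about the $\sqrt{\tilde dT}$ rate. It also answers their question about single-step training, provided that the step may be preconditioned.

Several questions remain. Our guarantees concern the modified algorithm, and we make no new claim about the original one. The analysis stays in the NTK regime, with width polynomial in $T$, and it assumes a known bound $B$. It would also be interesting to find the analogue of Theorem~\ref{thm:rates} for adaptive contexts.

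\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

For a path $P$, let $\Gb_P$ be the Gram matrix of $(\bphi_{t,k})_{(t,k)\in P}$. A path has at most $T$ elements, so \eqref{eq:kernel} implies
\begin{equation}\label{eq:gram}
\|\Gb_P-\Hb_P\|_2\le T^{-3/2},\qquad\|\bphi_{t,k}\|_2^2\le(L+1)/2+T^{-5/2}\le L .
\end{equation}
When $t,k,s$ are fixed, we abbreviate $\bphi=\bphi_{t,k}$, $\Ub=\Ub^s_{t-1}$, $\sigma=\sigma^s_{t,k}$ and $b=b^s_{t,k}$. We let $\Psi$ be the path $\{(i,a_i):i\in\Psi^s_{t-1}\}$ and $\bPhi$ the matrix whose rows are its features. The corresponding rewards are $\rb=\hb_\Psi+\bxi$. Put $\balpha=\bPhi\Ub^{-1}\bphi$. Since $\Ub=\lambda\Ib+\bPhi^\top\bPhi$,
\begin{equation}\label{eq:alpha}
b=h(\xb_{t,k})-\balpha^\top\hb_\Psi,\qquad
\bphi-\bPhi^\top\balpha=\lambda\Ub^{-1}\bphi,\qquad
\|\balpha\|_2^2=\sigma^2-\lambda\|\Ub^{-1}\bphi\|_2^2 .
\end{equation}

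\subsection{Proof of Lemma~\ref{lem:init}}

We quote two facts about wide networks. For the first, write $\Wb_l=\sqrt{2/m}\,\Vb_l$ for $l<L$ and $\Wb_L=\Vb_L/\sqrt m$. At initialization, $\Vb=(\Vb_1,\dots,\Vb_L)$ has standard normal entries. As a function of $\Vb$, the network $f$ is that of \citet{arora} with $L-1$ hidden layers, and $\nabla_{\Vb_L}f$ is its last hidden layer.

\begin{lemma}[\citealp{arora}, Theorem 3.1; \citealp{daniely} for the second inequality]\label{lem:arora}
Let $\xb,\xb'$ be unit vectors and $\epsilon,\delta'\in(0,1)$. If $m\ge CL^C\epsilon^{-4}\log(L/\delta')$, then with probability at least $1-\delta'$, at initialization,
\[
|\la\nabla_{\Vb}f(\xb),\nabla_{\Vb}f(\xb')\ra-\tilde H^{(L)}|\le\epsilon,\qquad
|\la\nabla_{\Vb_L}f(\xb),\nabla_{\Vb_L}f(\xb')\ra-\Sigma^{(L)}|\le\epsilon .
\]
\end{lemma}

\begin{lemma}[\citealp{cao}, Lemma 4.1]\label{lem:cao}
Fix $n$ unit vectors and $\omega\le cL^{-6}(\log m)^{-3/2}$. With probability at least $1-CnL^2\exp(-cm\omega^{2/3}L)$, for each of these vectors $\xb$ and all $\btheta,\btheta'$ within distance $\omega$ of $\btheta_0$,
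\[
|f(\xb;\btheta')-f(\xb;\btheta)-\la\gb(\xb;\btheta),\btheta'-\btheta\ra|\le C\omega^{4/3}L^3\sqrt{m\log m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
By the chain rule,
\[
\tfrac1m\la\gb(\xb;\btheta_0),\gb(\xb';\btheta_0)\ra=\tfrac12\la\nabla_{\Vb}f(\xb),\nabla_{\Vb}f(\xb')\ra+\tfrac12\la\nabla_{\Vb_L}f(\xb),\nabla_{\Vb_L}f(\xb')\ra .
\]
Apply Lemma~\ref{lem:arora} to every pair of contexts, with $\epsilon=T^{-5/2}$ and $\delta'=\delta/(8T^2K^2)$. Condition~\ref{cond} permits this, because $\log(1/\delta')\le2\iota\le M^2$. Thus \eqref{eq:kernel} fails with probability at most $\delta/8$.

Next apply Lemma~\ref{lem:cao} with $n=TK$ and $\omega=2Q/\sqrt m$. The requirement on $\omega$ is $m(\log m)^{-3}\ge CQ^2L^{12}$. The error is $CQ^{4/3}L^3m^{-1/6}\sqrt{\log m}$, which is at most $\varepsilon$ once $m(\log m)^{-3}\ge CL^{21}M^8T^{10}$. Both inequalities follow from Condition~\ref{cond}. Finally, $m\omega^{2/3}\ge m^{2/3}\ge C_0^{2/3}\iota$, so the failure probability is at most $\delta/8$ when $C_0$ is large.
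\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

The single-step update tracks ridge regression in the following sense. The proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:step}
On $\cE^0$, if $|r_{t,a_t}|\le M$ for all $t$, then $|\mu^s_{t,k}-\balpha^\top\rb|\le\sigma^s_{t,k}+\varepsilon$ for all $t,k,s$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We first realize the process in a convenient way. Draw all $u_t$, and the standard normal variables that generate the $\tilde r_{t,k}$, in advance. For each $t$, take $S$ independent copies $\xi^1_t,\dots,\xi^S_t$ of the noise vector, and let the learner observe the noise $\xi^{s_t}_{t,a_t}$. The pair $(s_t,a_t)$ is chosen without reference to the noise of round $t$, so the law of the trajectory is unchanged.

Fix $s$. Let $\cG_s$ be generated by the learner's randomness and by all $\xi^j_t$ with $j<s$ and $t\in[T]$. We claim that, for every $t$, the sets $\Psi^1_t,\dots,\Psi^s_t$ and the arms played in those rounds are $\cG_s$-measurable. Suppose this holds for $t-1$. Then $\Ub^j_{t-1}$ for $j\le s$ and $\btheta^j_{t-1}$ for $j<s$ are $\cG_s$-measurable. Together with $\tau_t$, they determine $A^j_t$ and $D^j_t$ for $j\le s$, and hence whether $s_t=j$. If $s_t=j\le s$, the samples use only $\mu^{j-1}_{t,k}$ and $v^j_{t,k}$, so $a_t$ is determined too. The claim follows by induction.

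Now fix $t$ and $k$ as well. Given $\cG_s$, the vector $\balpha$ is deterministic, and the entries of $\bxi$ are independent and $R$-sub-Gaussian. Since $\|\balpha\|_2\le\sigma$ by \eqref{eq:alpha},
\[
\Pr\big(|\balpha^\top\bxi|>2R\sqrt\iota\,\sigma\big)\le2e^{-\iota}.
\]
Also $\Pr(|r_{t,a_t}|>M)\le2e^{-\iota}$. By a union bound, none of these events occurs, except with probability $2(TKS+T)e^{-\iota}\le\delta/4$. In that case, combine Lemma~\ref{lem:step} with $\balpha^\top\rb=h(\xb_{t,k})-b+\balpha^\top\bxi$ to get
\[
|\mu^s_{t,k}-h(\xb_{t,k})|\le|b|+(1+2R\sqrt\iota)\sigma+\varepsilon\le|b|+M\sigma+1/(2T).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ridge}}

\begin{proof}
Fix $t,k,s$ and let $P=\Psi\cup\{(t,k)\}$, which is a path. Note that $\balpha=(\Gb_\Psi+\lambda\Ib)^{-1}\bPhi\bphi$. By \eqref{eq:alpha}, the Schur complement of $\Gb_\Psi+\lambda\Ib$ in $\Gb_P+\lambda\Ib$ is $\lambda+\bphi^\top(\bphi-\bPhi^\top\balpha)=\lambda(1+\sigma^2)$. The block formulas for the determinant and the inverse give
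\begin{align*}
\det(\Ib+\Gb_P/\lambda)&=(1+\sigma^2)\det(\Ib+\Gb_\Psi/\lambda),\\
\hb_P^\top(\Gb_P+\lambda\Ib)^{-1}\hb_P&=\hb_\Psi^\top(\Gb_\Psi+\lambda\Ib)^{-1}\hb_\Psi+\frac{b^2}{\lambda(1+\sigma^2)} .
\end{align*}
Let $P'=\{(t,a_t):t\in\Psi^s_T\}$. By telescoping, the two sums in the lemma equal $\log\det(\Ib+\Gb_{P'}/\lambda)$ and $\lambda\hb_{P'}^\top(\Gb_{P'}+\lambda\Ib)^{-1}\hb_{P'}$, respectively. The second identity is that of \citet{zhdanov}. By \eqref{eq:gram} and $\lambda\ge1$,
\[
\Ib+\Gb_{P'}/\lambda\preceq(1+T^{-3/2})(\Ib+\Hb_{P'}/\lambda),\qquad
\Hb_{P'}+\lambda\Ib\preceq2(\Gb_{P'}+\lambda\Ib).
\]
Since $|P'|\le T$, the first two claims follow.

For the third claim, let $\cb=(-\balpha,1)$, so that $b=\cb^\top\hb_P$. By \eqref{eq:alpha},
\[
\cb^\top\Gb_P\cb+\lambda\|\balpha\|_2^2=\lambda^2\|\Ub^{-1}\bphi\|_2^2+\lambda\|\balpha\|_2^2=\lambda\sigma^2 .
\]
Hence $\cb^\top\Hb_P\cb\le\cb^\top\Gb_P\cb+T^{-3/2}(1+\|\balpha\|_2^2)\le\lambda\sigma^2+T^{-3/2}$. The definition of $B_0$ finishes the proof.
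\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
The regret of a round is at most $2$. We may therefore assume that $s_t\ge2$ and that $\beta^s_t\le1$ for all $s<s_t$, since otherwise the claimed bound is at least $4$. Put
\[
h^*_s=\max_{k\in A^s_t}h(\xb_{t,k}),\qquad E_s=\max_{k\in A^s_t}|\mu^s_{t,k}-h(\xb_{t,k})| .
\]
Let $s<s_t$. For $k\in A^s_t$ we have $M\sigma^s_{t,k}\le\nu\sigma^s_{t,k}/2\le2^{-s}/2$. Also $1/(2T)\le\rho/2\le2^{-s}/2$. So on $\cE^\mu$,
\[
E_s\le\beta^s_t+2^{-s}\le2\cdot2^{-s}+z^s_t .
\]
If $z^s_t=0$, then $2E_s\le4\cdot2^{-s}$, so the best arm of $A^s_t$ is kept and $h^*_{s+1}=h^*_s$. If $z^s_t>0$, then $E_s\le2z^s_t$. The maximizer of $\mu^s_{t,\cdot}$ on $A^s_t$ is always kept, so $h^*_s-h^*_{s+1}\le2E_s$. In both cases,
\[
h^*_s-h^*_{s+1}\le4z^s_t .
\]
Furthermore, every $k\in A^{s+1}_t$ satisfies
\[
h^*_s-h(\xb_{t,k})\le4\cdot2^{-s}+2E_s\le8\cdot2^{-s}+2z^s_t .
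\]
Sum the first inequality over $s\le s_t-2$, and add the second with $s=s_t-1$ and $k=a_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:levels}}

We use a standard martingale bound, proved in Appendix~\ref{app:aux} for completeness.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_T\in[0,1]$ be adapted to $(\cF_t)$, and let $p_t=\EE[X_t\mid\cF_{t-1}]$. Each of the inequalities $\sum_tX_t\le2\sum_tp_t+\iota$ and $\sum_tp_t\le2\sum_tX_t+2\iota$ holds with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Since $a_t\in D^{s_t}_t$, every round has $\tau_t>2^{-s_t}$ or $\nu\sigma^{s_t}_{t,a_t}>2^{-s_t}$.

Rounds of the first kind contribute at most $\sum_t\min\{\tau_t,1\}$. Each term has mean $\rho(1+\log(1/\rho))\le2S\rho$. By Lemma~\ref{lem:mart}, the sum is at most $4S\rho T+\iota$ with probability at least $1-e^{-\iota}$.

Let $n_s$ count the rounds of the second kind with $s_t=s$. Each of them contributes at least $\log(1+4^{-s}/\nu^2)\ge4^{-s}/(2\nu^2)$ to the first sum in Lemma~\ref{lem:ridge}. Hence $n_s\le2\nu^24^s(\gamma_\lambda+1)$. For any $y>0$,
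\[
\sum_sn_s2^{-s}\le Ty+\sum_{s:\,2^{-s}>y}2\nu^22^s(\gamma_\lambda+1)\le Ty+\frac{4\nu^2(\gamma_\lambda+1)}y .
\]
Choose $y=2\nu\sqrt{(\gamma_\lambda+1)/T}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

The following anti-concentration bound is the only property of the Gaussian samples that the analysis needs. It is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:anti}
Consider $n\le K$ independent Gaussian variables of variance $1$ whose means lie in an interval of length $a=1/\sqrt{2\log K}$. Each of them is the largest with probability at least $1/(4K)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $s$, and define
\[
X_t=\min\{(b^s_{t,a_t})^2,1\}\,\ind\{s_t=s<\bar s_t\},\qquad p_t=\EE[X_t\mid\cF_{t-1}].
\]
If the indicator is one, then $t\in\Psi^s_T$ and $\sigma^s_{t,a_t}\le2^{-s}/\nu\le1$. Lemma~\ref{lem:ridge} therefore gives, deterministically,
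\begin{equation}\label{eq:Xsum}
\sum_{t=1}^TX_t\le4\lambda B_\lambda^2 .
\end{equation}

Next we bound $p_t$ from below. Condition on $\cF_{t-1}$ and suppose that $s<\bar s_t$. Then $\rho\le2^{-s}$, so the event $\{2^{-s}<\tau_t\le2^{1-s}\}$ has probability exactly $\rho2^{s-1}$. On this event no level $j<s$ stops the loop, because $\tau_t\le2^{-j}$ and $j<\bar s_t$. At level $s$ we have $v^s_{t,k}=\tau_t$ for all $k\in A^s_t$. Thus $s_t=s$ and $D^s_t=A^s_t$.

By the construction of $A^s_t$, the means $\mu^{s-1}_{t,k}$, $k\in A^s_t$, lie in an interval of length $8\cdot2^{-s}\le8\tau_t$. For $s=1$ they are all zero. The common standard deviation of the samples is $8\tau_t\sqrt{2\log K}$. By Lemma~\ref{lem:anti}, given $\tau_t$, an arm attaining $\beta^s_t$ is played with probability at least $1/(4K)$. Hence
\[
p_t\ge\frac{\rho2^{s-1}}{4K}\min\{\beta^s_t,1\}^2\ge\frac{\rho}{8K}\,z^s_t ,
\]
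where the last step uses $\min\{\beta^s_t,1\}^2\ge2^{-s}z^s_t$. If $s\ge\bar s_t$, then $z^s_t=0$, and $p_t\ge\rho z^s_t/(8K)$ holds trivially.

By Lemma~\ref{lem:mart} and \eqref{eq:Xsum}, with probability at least $1-e^{-\iota}$,
\[
\sum_{t=1}^Tz^s_t\le\frac{8K}\rho\sum_{t=1}^Tp_t\le\frac{8K}\rho\big(8\lambda B_\lambda^2+2\iota\big).
\]
A union bound over $s$ completes the proof.
\end{proof}

\subsection{Dependent noise}\label{app:round}

We adapt the Bernoulli rounding of \citet{ag12}. Let $\hat r_t$ be $r_{t,a_t}$ clipped to $[-M,M]$. Give the algorithm the reward $M$ with probability $(1+\hat r_t/M)/2$, and $-M$ otherwise. Put $y_0=M-1=2R\sqrt\iota$. Conditionally on the past and on $a_t$,
\[
|\EE\hat r_t-h(\xb_{t,a_t})|\le\EE(|\xi_{t,a_t}|-y_0)_+\le\int_{y_0}^\infty2e^{-y^2/(4R^2)}\,dy\le\frac{4R^2}{y_0}e^{-\iota}\le2Me^{-\iota}.
\]
So the conditional probability of the reward $M$ is within $e^{-\iota}$ of $(1+h(\xb_{t,a_t})/M)/2$.

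Compare this with an ideal bandit whose rewards are independent, take the values $\pm M$, and have means $h(\xb_{t,k})$. Coupling round by round shows that the two laws of $(a_1,\dots,a_T)$ are within $Te^{-\iota}$ in total variation. The ideal noise is independent, and it is $M$-sub-Gaussian by Hoeffding's lemma. Since $R_T$ depends only on the actions, the bounds for the ideal bandit carry over.

\section{Proof of Auxiliary Lemmas in Appendix~\ref{app:lemmas}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Use the coordinates $\wb=\sqrt m(\btheta-\btheta_0)$. For a context with feature $\bphi$, let $F(\wb)$ be the value of $\bar f$, and let $\tilde\bphi$ be the value of $\gb/\sqrt m$ at $\wb$. Since $F(\mathbf 0)=0$, inequality \eqref{eq:linear} gives
\begin{equation}\label{eq:F}
|F(\wb)-\bphi^\top\wb|\le\varepsilon\qquad\text{for }\|\wb\|_2\le2Q .
\end{equation}
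Let $\|\wb\|_2\le Q$ and $\|\vb\|_2=Q$. The difference $F(\wb+\vb)-F(\wb)$ is within $\varepsilon$ of $\tilde\bphi^\top\vb$ by \eqref{eq:linear}, and within $2\varepsilon$ of $\bphi^\top\vb$ by \eqref{eq:F}. Since $\vb$ is arbitrary,
\begin{equation}\label{eq:grad}
\|\tilde\bphi-\bphi\|_2\le3\varepsilon/Q\qquad\text{for }\|\wb\|_2\le Q .
\end{equation}

Fix a level. We show by induction that, after $n\le T$ updates, its state satisfies
\begin{equation}\label{eq:inv}
\Ub\wb=\bPhi^\top\rb+\eb\quad\text{with}\quad\|\eb\|_2\le n/T .
\end{equation}
This holds for $n=0$. Because $\|\Ub^{-1}\bPhi^\top\|_2\le1/(2\sqrt\lambda)$ and $\lambda\ge1$, it implies $\|\wb\|_2\le M\sqrt T/2+1\le Q$.

Suppose the next observation has feature $\bphi$ and reward $r$. The new state is $\Ub_+=\Ub+\bphi\bphi^\top$ and $\wb_+=\wb+\Ub_+^{-1}\tilde\bphi\,(r-F(\wb))$. Therefore
\[
\Ub_+\wb_+=\Ub\wb+\bphi r+\bphi\big(\bphi^\top\wb-F(\wb)\big)+(\tilde\bphi-\bphi)\big(r-F(\wb)\big).
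\]
By \eqref{eq:gram} and \eqref{eq:F}, the third term has norm at most $\sqrt L\varepsilon$, and $|r-F(\wb)|\le M+\sqrt LQ+\varepsilon\le2\sqrt LQ$. By \eqref{eq:grad}, the fourth term has norm at most $6\sqrt L\varepsilon$. These two errors add up to at most $7\sqrt L\varepsilon=1/T$, which proves \eqref{eq:inv} for $n+1$.

Finally, for any context, \eqref{eq:F} and \eqref{eq:inv} give $|F(\wb)-\balpha^\top\rb|\le\varepsilon+|\bphi^\top\Ub^{-1}\eb|\le\varepsilon+\|\Ub^{-1}\bphi\|_2$. The last norm is at most $\sigma$, because $\Ub\succeq\Ib$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}

\begin{proof}
For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{i\le t}(X_i-2p_i)$ and $\exp\sum_{i\le t}(p_i/2-X_i)$ are supermartingales starting at $1$. Apply Markov's inequality at time $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}

\begin{proof}
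Assume $n\ge2$. Let $Z_1,\dots,Z_n$ be independent standard normal variables, and let $W$ be the event that $Z_1$ is the largest. The probability in question is at least $\Pr(Z_1-a>\max_{j\ge2}Z_j)$. A change of measure and Jensen's inequality give
\[
\Pr\big(Z_1-a>\max_{j\ge2}Z_j\big)=\EE\big[e^{-aZ_1-a^2/2}\ind_W\big]\ge\frac1n\exp\big(-a\,\EE[Z_1\mid W]-a^2/2\big).
\]
By symmetry, $\EE[Z_1\mid W]=\EE\max_jZ_j\le\sqrt{2\log K}=1/a$. Also $a^2/2\le1/(4\log2)$. The claim follows from $\exp(1+1/(4\log2))<4$.
\end{proof}

\section{Effective Dimension and Lower Bounds}\label{app:rates}

\subsection{Proof of Lemma~\ref{lem:geometry}}

The rate in part (a) is due to \citet{kassraie}. We give a short proof that tracks $\lambda$, using the split into a low-rank part and a remainder from \citet{vakili}.

\begin{proof}
(a) Let $\xb,\xb'$ make the angle $\vartheta$. Since $\kappa_1(1)=1$ and $\kappa_1'=\kappa_0\le1$, we have $\kappa_1(u)\ge u$, and so $\Sigma^{(l)}\ge\cos\vartheta$ for all $l$. Thus $1-\Sigma^{(l)}\le\vartheta$ and $1-\kappa_0(\Sigma^{(l)})\le\vartheta$. The numbers $e_l=l-\tilde H^{(l)}\ge0$ satisfy $e_1\le\vartheta$ and
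\[
e_{l+1}=e_l\kappa_0(\Sigma^{(l)})+l\big(1-\kappa_0(\Sigma^{(l)})\big)+1-\Sigma^{(l+1)}\le e_l+(l+1)\vartheta .
\]
It follows that $\|H(\xb,\cdot)-H(\xb',\cdot)\|_{\cH}^2=e_L+1-\Sigma^{(L)}\le L^2\vartheta$.

Now set $\vartheta=(\lambda/T)^{1/d}\le1$, and take a $\vartheta$-net of the sphere with $n\le C\vartheta^{-(d-1)}$ points. Project the functions $H(\xb,\cdot)$ orthogonally onto the span of those at the net points. For any path $P$, this writes $\Hb_P=\Hb'+\Hb''$ with both parts positive semidefinite, $\operatorname{rank}\Hb'\le n$, $\tr\Hb'\le LT$ and $\tr\Hb''\le L^2\vartheta T$. By concavity of $\log\det$,
\[
\log\det(\Ib+\Hb_P/\lambda)\le\log\det(\Ib+\Hb'/\lambda)+\tr(\Hb'')/\lambda\le n\log(1+LT)+L^2\vartheta T/\lambda .
\]
Both terms are at most $C(T/\lambda)^{(d-1)/d}\log T$.

(c) On $[-1,1]$ we have $\arcsin u=\sum_{j\ge0}\omega_ju^{2j+1}$, where $\omega_j=\binom{2j}j4^{-j}/(2j+1)>0$. By the Schur product theorem, $\kappa_0(\Sigma^{(l)})-\frac12$ is a positive semidefinite kernel, and hence $\tilde H^{(l+1)}\succeq\frac12\tilde H^{(l)}$. Also $\tilde H^{(2)}\succeq u\kappa_0(u)$ with $u=\la\xb,\xb'\ra$. Therefore, as kernels,
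\begin{equation}\label{eq:dom}
H\succeq2^{1-L}u\kappa_0(u)=2^{1-L}\Big(\frac u2+\frac1\pi\sum_{j\ge0}\omega_ju^{2j+2}\Big).
\end{equation}
On an orthonormal family, the matrix of $u\kappa_0(u)$ is the identity.

(b) Let $q=\lceil N^{1/(d-1)}\rceil$ and $\eta=1/(q\sqrt d)$. Choose $N$ distinct points $\zb\in\{0,\dots,q-1\}^{d-1}$, and set $\xb_{\zb}=(\eta\zb,\sqrt{1-\eta^2\|\zb\|_2^2})$. These are unit vectors with nonnegative coordinates, so
\[
0\le\la\xb_{\zb},\xb_{\zb'}\ra=1-\tfrac12\|\xb_{\zb}-\xb_{\zb'}\|_2^2\le\exp\big(-\eta^2\|\zb-\zb'\|_2^2/2\big).
\]
Choose $A\ge1$, depending only on $d$, such that $\sum_{\zb\in\mathbb Z^{d-1}\setminus\{0\}}e^{-A\|\zb\|_2^2}\le1/2$. For $j\ge j_0=\lceil A/\eta^2\rceil$, the matrix with entries $\la\xb_{\zb},\xb_{\zb'}\ra^{2j+2}$ has unit diagonal and off-diagonal row sums at most $1/2$. It is therefore $\succeq\Ib/2$. All terms in \eqref{eq:dom} are positive semidefinite, and $\omega_j\ge j^{-3/2}/6$ for $j\ge1$. So the smallest eigenvalue of the NTK matrix is at least $c\sum_{j\ge j_0}j^{-3/2}\ge c\eta\ge cN^{-1/(d-1)}$.
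\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

The construction runs independent copies of the hard instance of \citet{acfs} one after another, as is standard for linear contextual bandits \citep{abelong,chu}.

\begin{proof}
Let $K'=\min\{K,N\}$, $n=\lfloor N/K'\rfloor$ and $T'=\lfloor T/n\rfloor$. Then $N/2\le nK'\le T$ and $nT'\ge T/2$. Form $n$ disjoint groups of $K'$ of the given vectors. In the $i$th block of $T'$ rounds, offer group $i$, repeating a vector if $K'<K$. In any remaining rounds, offer the last group again. Put
\[
\Delta=\min\Big\{\tfrac12\sqrt{nK'/T},\ \sqrt{\ell/n}\Big\}\le\tfrac12 .
\]
Mark one uniformly random vector in each group, independently across groups. Let $h$ be the minimum-norm function that equals $\Delta$ on the marked vectors and $0$ on the other given vectors. Its squared norm is at most $n\Delta^2/\ell\le1$.

Fix an algorithm, a block $i$, and the marks in the other groups. Let $\Pr_j$ be the law of the history up to the end of block $i$ when its $j$th vector is marked. Let $\Pr_0$ be the law when all means in group $i$ are zero. Let $N_j$ count the plays of the $j$th vector in the block. Then $\mathrm{KL}(\Pr_0,\Pr_j)=\Delta^2\EE_0N_j/2$, and Pinsker's inequality gives $\EE_jN_j\le\EE_0N_j+\frac12T'\Delta\sqrt{\EE_0N_j}$. Since $\sum_jN_j=T'$ and $K'\ge2$, Jensen's inequality yields
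\[
\frac1{K'}\sum_{j=1}^{K'}\EE_jN_j\le\frac{T'}{K'}+\frac{T'\Delta}2\sqrt{\frac{T'}{K'}}\le\frac{3T'}4 .
\]
Each block thus contributes at least $\Delta T'/4$ to the expected regret, averaged over the marks. For some choice of marks,
\[
\EE R_T\ge\frac{\Delta T}8\ge\frac18\min\Big\{\sqrt{NT/8},\ T\sqrt{\ell K'/N}\Big\},
\]
which implies the claim.
\end{proof}

\end{document}
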